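\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\QQ}{\mathsf{Q}}
\newcommand{\Sym}{\mathcal{S}^d}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\SN}{\mathcal{SN}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\Pall}{\mathcal{P}_{\mathrm{all}}}
\newcommand{\Pcom}{\mathcal{P}_{\mathrm{com}}}
\newcommand{\X}{\mathfrak{X}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\rd}{\mathrm{d}}
\allowdisplaybreaks

\title{Sample size thresholds for the symmetric matrix normal distribution with an application to the estimation of its Stein factor}
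\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many observations are needed to fit the two scale matrices of a centered $d\times d$ symmetric matrix normal distribution, $d\ge2$. A maximum likelihood estimate exists almost surely from $n\geq d$ observations. From $n\leq d-1$ observations it exists with probability at most $Ce^{-c\sqrt d}$, uniformly in the true scales. If a matrix normal variable is made symmetric by conditioning instead of averaging, the threshold drops to about $\sqrt{2d}$. For $d\geq7$, that likelihood is almost surely bounded exactly when $n(n+1)/2\geq d$ if the fitted scales must commute, and exactly when $n(n-1)/2\geq d$ if they are unrestricted. As an application, we study the factor $\|(\Psi\Sigma)^{-1/2}\|_2$ that enters Stein's method for the symmetric matrix normal distribution with commuting scales $\Psi,\Sigma$. The minimax absolute error for estimating its logarithm is infinite for $n<d$ and has order $\sqrt{nd}/(n-d+1)$ for all $n\geq d$.
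\end{abstract}

\noindent\textbf{Keywords:} maximum likelihood threshold; minimax risk; random quadratic equations; Stein factor; symmetric matrix normal.

\noindent\textbf{MSC2020:} Primary 62H12; secondary 60B20, 60G15, 62C20.

\section{Introduction}

A main attraction of the matrix normal distribution is that its two scale matrices can be fitted from very few observations. The required sample size was studied in \cite{AKRS,DKH,ST} and determined for all matrix formats by Derksen and Makam \cite{DM}. For square matrices of any size, one observation almost surely gives a bounded likelihood and a maximum likelihood estimate (MLE). Error bounds for the MLE in matrix and tensor normal models are given in \cite{FORW,HC}. Much of this theory uses the fact that the model is a single group orbit, on which the negative log-likelihood is geodesically convex.

The symmetric matrix normal (SN) distribution \cite[Section~2.5]{GN} also has two scales $\Psi$ and $\Sigma$. Gaunt and Ouimet \cite{GO} recently developed Stein's method for it. They represent it as the average of a matrix normal variable and its transpose, and they show that the scales enter their operator norm estimates for the Stein solution only through $\|(\Psi\Sigma)^{-1/2}\|_2$. A second way to obtain a symmetric matrix is to condition a matrix normal variable on being symmetric. The resulting precision structure appears in the work of Wolff, Chiu, Westveld and Dobra \cite{WCWD}, who identify the scales up to rescaling and interchange. What does symmetry cost in sample size? To our knowledge, this question has not been asked for either two-scale family. A parameter count suggests that it costs almost nothing, since two observations already contain more numbers than there are parameters.

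We show that the cost grows with $d$ and depends on how symmetry is imposed. The SN likelihood requires $d$ observations, whereas the conditioned likelihood requires about $\sqrt{2d}$. For the SN distribution, the probability that an MLE exists moves from nearly zero to one with a single extra observation. The proof requires showing that $d-1$ independent SN quadratic forms have a common real zero. For proportional scales, this is a system of Kostlan quadrics. Wschebor \cite{W} studied the variance of the number of zeros, and a theorem of Subag \cite[Theorem~2]{S} bounds the probability of having none by $(2+o(1))d^{-1/2}$. Both works use rotational invariance. We obtain the bound $Ce^{-c\sqrt d}$ for all scales. We then determine the minimax rate for estimating the Stein factor of \cite{GO}, which shows that the barrier at $n=d$ affects every estimator of that quantity.

Section~\ref{sec:def} fixes notation and gives a normal form for the scales. The likelihood thresholds are stated in Section~\ref{sec:mle} and the minimax rate in Section~\ref{sec:app}. All proofs are in Section~\ref{sec:proofs}.

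\section{Definitions and notation}\label{sec:def}

We assume that $d\geq2$. The letters $c,C$ denote positive universal constants that may change from line to line. We write $|u|$ for the Euclidean norm, $\Sph$ for the unit sphere of $\R^d$, $\|\cdot\|_2$ for the spectral norm, and $q_k=k(k+1)/2$. The space $\Sym$ of real symmetric $d\times d$ matrices has dimension $q_d$ and carries the Frobenius inner product. Let $\Pall$ be the set of all pairs of positive definite matrices in $\Sym$, and let $\Pcom$ be the subset of commuting pairs. For $(\Psi,\Sigma)\in\Pall$, put
\[
K_{\Psi,\Sigma}U=\tfrac12(\Psi U\Sigma+\Sigma U\Psi),\qquad U\in\Sym.
\]

\begin{definition}[Averaged and conditioned laws]
Let $\mathfrak M=\Psi^{1/2}\mathfrak G\Sigma^{1/2}$, where $\mathfrak G$ has independent standard normal entries. The SN law $\SN(\Psi,\Sigma)$ is the law of $(\mathfrak M+\mathfrak M^\top)/2$. It is centered Gaussian with covariance operator $K_{\Psi,\Sigma}$. The conditioned law $\CN(\Psi,\Sigma)$ is the law of $\mathfrak M$ given $\mathfrak M-\mathfrak M^\top=0$. Its density on $\Sym$ is proportional to $\exp\{-\tr(\Psi^{-1}X\Sigma^{-1}X)/2\}$, so its covariance operator is the inverse of $K_{\Psi^{-1},\Sigma^{-1}}$.
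\end{definition}

The two laws agree when $\Psi$ and $\Sigma$ are proportional. The scales are required to commute in \cite{GN,GO}, and our likelihood results cover both parameter sets.

We use three elementary facts. First, neither law changes when $(\Psi,\Sigma)$ is replaced by $(s\Psi,\Sigma/s)$ with $s>0$. Second, for diagonal scales, $K_{\Psi,\Sigma}$ multiplies the $(i,j)$ entry by $(\Psi_{ii}\Sigma_{jj}+\Psi_{jj}\Sigma_{ii})/2$. Third, for invertible $B$, the map $X\mapsto B^\top XB$ has determinant $(\det B)^{d+1}$ on $\Sym$ and sends $\SN(\Psi,\Sigma)$ to $\SN(B^\top\Psi B,B^\top\Sigma B)$. In particular,
\begin{equation}\label{eq:congruence}
\det K_{B^\top\Psi B,B^\top\Sigma B}=|\det B|^{2(d+1)}\det K_{\Psi,\Sigma}.
\end{equation}
The following normal form will replace rotational invariance.

\begin{lemma}[Balanced scales]\label{lem:balance}
For every $(\Psi,\Sigma)\in\Pall$, there are $s>0$, an invertible matrix $B$ and a diagonal matrix $D$ with $\|D\|_2<1$ such that
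\[
sB^\top\Psi B=I_d+D,\qquad s^{-1}B^\top\Sigma B=I_d-D,\qquad \tr D\in\{0,1\},\qquad 1-D_{11}^2\geq 1/d.
\]
\end{lemma}

Given data $X_1,\dots,X_n\in\Sym$, maximizing a centered Gaussian likelihood over a family of covariance operators $K$ amounts to minimizing
\begin{equation}\label{eq:F}
F(K)=\frac1n\sum_{r=1}^n\langle X_r,K^{-1}X_r\rangle_F+\log\det K.
\end{equation}
Thus the likelihood is bounded if $\inf F>-\infty$, and an MLE exists if the infimum is attained. We also set
\[
S(u,v)=\frac1n\sum_{r=1}^n(u^\top X_rv)^2,\qquad \delta=\min_{u\in\Sph}S(u,u).
\]
The condition $\delta=0$ says that the quadratic forms $u^\top X_ru$ have a common zero on $\Sph$.

\section{Maximum likelihood thresholds}\label{sec:mle}

We start with a deterministic criterion.

\begin{proposition}[Existence criterion]\label{prop:criterion}
Consider the SN likelihood over either $\Pcom$ or $\Pall$. If $\delta>0$, an MLE exists. If $\delta=0$, the likelihood is unbounded.
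\end{proposition}

A dimension count gives $\delta>0$ almost surely when $n\geq d$. It does not determine the probability for $n<d$, because the zeros must be real. For instance, $\delta>0$ whenever one observation is positive definite. The next theorem controls all such exceptions.

\begin{theorem}[Threshold for the SN law]\label{thm:SN}
Let $\X_1,\dots,\X_n$ be independent with law $\SN(\Psi,\Sigma)$, for any $(\Psi,\Sigma)\in\Pall$. Let $p_n(\Psi,\Sigma)$ be the probability that the SN likelihood has a maximizer over $\Pcom$ or, equivalently, over $\Pall$. If $n\geq d$, then $p_n(\Psi,\Sigma)=1$. If $1\leq n\leq d-1$, then $0<p_n(\Psi,\Sigma)<1$ and
\begin{equation}\label{eq:transition}
\sup_{(\Psi,\Sigma)\in\Pall}p_n(\Psi,\Sigma)\leq Ce^{-c\sqrt d}.
\end{equation}
\end{theorem}

For the conditioned law, the obstruction comes from pairs of subspaces that are orthogonal with respect to every observation. Triangular numbers then determine the threshold.

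\begin{theorem}[Threshold for the conditioned law]\label{thm:CN}
Let $d\geq7$, and let $(\X_1,\dots,\X_n)$ have a positive density on $(\Sym)^n$. Consider the likelihood of $\CN(\Psi,\Sigma)$. Put $\nu=n$ if the parameter set is $\Pcom$, and $\nu=n-1$ if it is $\Pall$.
\begin{enumerate}
\item[(a)] If $q_\nu\geq d$, the likelihood is almost surely bounded. If $q_\nu>d$, an MLE exists almost surely.
\item[(b)] If $q_\nu<d$, the likelihood is unbounded with positive probability. For $\Pcom$, it is unbounded for every sample. For $\Pall$, it is unbounded almost surely if $d$ is odd or $d>128$.
\end{enumerate}
\end{theorem}

\begin{remark}
For $d=100$, the smallest sample size giving an almost surely bounded likelihood is $1$ for the matrix normal law, $14$ or $15$ for the conditioned law, and $100$ for the SN law. If an unknown mean in $\Sym$ is fitted as well, the results of this section hold with $n-1$ in place of $n$, by passing to orthonormal contrasts.
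\end{remark}

\begin{remark}
We do not address uniqueness of the MLE or optimality of the exponent $\sqrt d$ in \eqref{eq:transition}. In the boundary case $q_\nu=d$ of Theorem~\ref{thm:CN}, we prove boundedness but do not decide whether the supremum is attained.
\end{remark}

\section{Estimation of the Stein factor}\label{sec:app}

For $(\Psi,\Sigma)\in\Pcom$, let
\[
\theta(\Psi,\Sigma)=\|(\Psi\Sigma)^{-1/2}\|_2.
\]
Gaunt and Ouimet \cite{GO} show that $\theta^{-2}$ is the smallest eigenvalue of $K_{\Psi,\Sigma}$. They deduce, for example, that the SN Stein solution for a bounded, smooth, $1$-Lipschitz test function has second derivative at most $\sqrt{2/\pi}\,\theta$ in operator norm. When the scales are unknown, a numerical use of this bound requires an estimate of $\theta$. Define
\[
\mathcal R_{n,d}=\inf_{\widehat\theta}\ \sup_{(\Psi,\Sigma)\in\Pcom}\EE\big|\log\widehat\theta-\log\theta(\Psi,\Sigma)\big|,
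\]
where $\widehat\theta$ ranges over positive measurable functions of $n$ independent $\SN(\Psi,\Sigma)$ observations.

\begin{theorem}[Minimax rate for the Stein factor]\label{thm:minimax}
If $n\leq d-1$, then $\mathcal R_{n,d}=\infty$. If $n\geq d$, then
\begin{equation}\label{eq:minimax}
c\,\frac{\sqrt{nd}}{n-d+1}\leq\mathcal R_{n,d}\leq C\,\frac{\sqrt{nd}}{n-d+1},
\end{equation}
and the estimator $\widehat\theta=\delta^{-1/2}$ satisfies the upper bound.
\end{theorem}

\begin{remark}
The risk has order $d$ at $n=d$, order $1$ at $n=2d$, and order $\sqrt{d/n}$ thereafter. Hence it is finite exactly when the MLE exists almost surely, and it tends to zero exactly when $n/d\to\infty$. Evaluating $\delta$ requires minimizing a quartic on the sphere, and we make no claim about its computational cost.
\end{remark}

\section{Proofs}\label{sec:proofs}

By a \emph{dimension count} we mean the following fact. If a smooth family of linear subspaces of codimension $k$ in $(\Sym)^n$ is indexed by a manifold of dimension less than $k$, then its union is Lebesgue null. Indeed, the union is a smooth image of a manifold of dimension less than $nq_d$.

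\subsection{Proof of Lemma~\ref{lem:balance}}

After a congruence, $\Sigma=I_d$ and $\Psi=\diag(x_i)$. For any $s>0$, a diagonal congruence turns $(s\Psi,\Sigma/s)$ into $(I_d+D,I_d-D)$, where $D_{ii}=(s^2x_i-1)/(s^2x_i+1)$. As $s$ varies, $\tr D$ takes every value in $(-d,d)$. Choose $\tr D\in\{0,1\}$ with parity opposite to that of $d$. Choose signs $\varepsilon_i\in\{-1,1\}$ with $\varepsilon_iD_{ii}=|D_{ii}|$. Their sum has the parity of $d$, so
\[
1\leq\Big|\sum_i(\varepsilon_i-D_{ii})\Big|\leq\sum_i(1-|D_{ii}|)\leq\sum_i(1-D_{ii}^2).
\]
Some term in the last sum is at least $1/d$, and we permute it into the first position. \qed

\subsection{Proof of Proposition~\ref{prop:criterion}}

For $u\in\Sph$ and $0\leq\beta<1$, consider the commuting pair
\begin{equation}\label{eq:spike}
\Psi=I_d+\sqrt\beta\,uu^\top,\qquad \Sigma=I_d-\sqrt\beta\,uu^\top.
\end{equation}
The terms linear in $\sqrt\beta$ cancel, leaving $K_{\Psi,\Sigma}U=U-\beta(u^\top Uu)uu^\top$. If $S(u,u)=0$, this operator fixes every $X_r$ and has determinant $1-\beta$. Hence $F\to-\infty$ as $\beta\uparrow1$.

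Suppose now that $\delta>0$. After reciprocal rescaling, every pair satisfies $B^\top\Psi B=\diag(e^{t_i})$ and $B^\top\Sigma B=\diag(e^{-t_i})$ for some invertible $B$ with columns $b_i$ and some $t\in\R^d$ with $t_1=0$. By \eqref{eq:congruence},
\begin{align*}
F&=\sum_{i,j}\frac{S(b_i,b_j)}{\cosh(t_i-t_j)}+\sum_{i<j}\log\cosh(t_i-t_j)-2(d+1)\log|\det B|\\
&\geq\delta\sum_i|b_i|^4+\sum_j\log\cosh t_j-2(d+1)\log|\det B|.
\end{align*}
Since $|\det B|\leq\prod_i|b_i|$, the columns $b_i$ are bounded on each sublevel set of $F$. The same display then bounds $t$ and keeps $|\det B|$ away from zero. The sublevel sets are therefore compact in the parameters $(B,t)$. Commutation is a closed condition that is preserved by rescaling, so the minimum is attained for both parameter sets. \qed

\subsection{Proof of Theorem~\ref{thm:SN}}

By Proposition~\ref{prop:criterion}, $p_n=\PP(\delta>0)$. For fixed $u\in\Sph$, the equations $u^\top X_ru=0$ have codimension $n$. A dimension count gives $p_n=1$ for $n\geq d$.

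Let $n\leq d-1$. We have $p_n>0$ because $\X_1$ is positive definite with positive probability. The forms $u_1u_{r+1}$, $1\le r\leq n$, vanish at the first coordinate vector and have independent tangential gradients there. By the implicit function theorem, $\delta=0$ on an open set of samples, so $p_n<1$.

Deleting equations preserves a common zero. It is thus enough to prove \eqref{eq:transition} for $n=d-1$ and for $d$ larger than a universal constant. The event $\{\delta>0\}$ is invariant under congruence, so we take $(\Psi,\Sigma)=(I_d+D,I_d-D)$ as in Lemma~\ref{lem:balance}. Put $m=n/2$ and $\eta=d^{-1/4}$.

We plant an approximate zero, show that the resulting likelihood ratio is rarely small, and then correct the approximate zero to an exact one. Planting a direction of small variance and expanding its likelihood ratio in Hermite polynomials are techniques from the spiked Wishart model; see \cite{BKW,PWBM}.

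\medskip\noindent\emph{Step 1: the correlations.}
Write $a_u=u^\top Du$. For uniform $u\in\Sph$,
\[
\EE a_u^2=\frac{(\tr D)^2+2\tr D^2}{d(d+2)}\leq\frac2d,
\]
and the density of $u_1$ is at most $\sqrt d$. Hence
\[
\mathcal U=\{u\in\Sph:|a_u|\leq\eta,\ |u_1|\geq1/d\}
\]
has normalized measure at least $1/2$. Let $\pi$ be the uniform probability measure on $\mathcal U$. The fields $\xi_r(u)=u^\top\X_ru/\sqrt{1-a_u^2}$ are independent and have unit variance. Their correlation function is $\rho=\rho_+\rho_-$, where
\[
\rho_\pm(u,v)=\frac{u^\top(I_d\pm D)v}{\sqrt{(1\pm a_u)(1\pm a_v)}}.
\]
On $\mathcal U^2$ we have $|\rho|\leq2\max\{(u^\top v)^2,(u^\top Dv)^2\}$. For $|z|\leq1$, the spherical average of $(z^\top v)^{4k}$ is at most $(4k/d)^{2k}$. Therefore
\begin{equation}\label{eq:lowmoment}
\iint\rho^{2k}\,\rd\pi\,\rd\pi\leq4(8k/d)^{2k},\qquad k\geq1.
\end{equation}

We also need to control correlations near $\pm1$. Fix $u\in\mathcal U$, write $Du=a_uu+w$ with $w\perp u$, and define the nonnegative definite matrices
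\[
M_\pm=I_d\pm D-\frac{(I_d\pm D)uu^\top(I_d\pm D)}{1\pm a_u},\qquad
M=\frac{M_++M_-}{2}=I_d-uu^\top-\frac{ww^\top}{1-a_u^2}.
\]
The eigenvalues of $M$ are $0$ in the direction $u$, then $1$ repeated $d-2$ times, and finally
\begin{equation}\label{eq:kappa}
\kappa=\frac{1-|Du|^2}{1-a_u^2},\qquad 1\geq\kappa\geq(1-D_{11}^2)u_1^2\geq d^{-3}.
\end{equation}
Since $1-\rho_\pm^2=v^\top M_\pm v/(1\pm a_v)$ and $2|\rho|\leq\rho_+^2+\rho_-^2$,
\[
1-|\rho(u,v)|\geq\frac{v^\top Mv}{1+\eta},\qquad v\in\mathcal U.
\]
For uniform $v\in\Sph$, we can write $v^\top Mv=R+\kappa(1-R)\sin^2\omega$, where $R$ is $\mathrm{Beta}((d-2)/2,1)$ and $\omega$ is an independent uniform angle. This expression is at least $\max\{R,\kappa\sin^2\omega\}$. The probability that it is at most $z$ is consequently bounded by $z^{(d-2)/2}\sqrt{z/\kappa}$. It follows that
\[
\pi\{v:|\rho(u,v)|\geq y\}\leq2d^{3/2}(1+\eta)^m(1-y)^m,\qquad 0\leq y\leq1.
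\]
Integration against $2ky^{2k-1}\,\rd y$ gives
\begin{equation}\label{eq:highmoment}
\iint\rho^{2k}\,\rd\pi\,\rd\pi\leq2d^{3/2}(1+\eta)^m\prod_{j=1}^{2k}\frac{j}{m+j}.
\end{equation}

\medskip\noindent\emph{Step 2: the likelihood ratio.}
Let $\beta=1-e^{-8d}$. Define $\QQ_u$ by its density with respect to the law $\PP$ of the sample,
\[
L_u=\prod_{r=1}^n\frac1{\sqrt{1-\beta}}\exp\Big\{-\frac{\beta\,\xi_r(u)^2}{2(1-\beta)}\Big\},
\qquad\text{and put}\qquad L=\int L_u\,\pi(\rd u).
\]
Under $\QQ_u$ the observations remain independent centered Gaussians. The variance of $\xi_r(u)$ becomes $1-\beta$, and the conditional law of $\X_r$ given $\xi_r(u)$ is unchanged.

The $r$th factor of $L_u$ equals $\sum_{k\geq0}(-\beta/2)^kH_{2k}(\xi_r(u))/k!$ in $L^2(\PP)$, where $H_j$ is the monic Hermite polynomial. Let $L_{u,k}$ be the component of $L_u$ in the Wiener chaos of order $2k$. Hermite orthogonality gives, for any $n$ and any $\beta\in[0,1)$,
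\begin{equation}\label{eq:hermite}
\EE[L_{u,k}L_{v,k}]=\frac{(n/2)_k}{k!}\{\beta\rho(u,v)\}^{2k},\qquad
\EE[L_uL_v]=\{1-\beta^2\rho(u,v)^2\}^{-n/2},
\end{equation}
where $(x)_k=x(x+1)\cdots(x+k-1)$. Write $L=1+\sum_{k\geq1}L^{(k)}$, where $L^{(k)}=\int L_{u,k}\,\pi(\rd u)$, and set $c_0=10^{-7}$.

For $k\leq c_0d$, we have $(m)_k/k!\leq(ed/k)^k$, so \eqref{eq:lowmoment} yields $\EE(L^{(k)})^2\leq(700k/d)^k$. Gaussian hypercontractivity \cite[Chapter~5]{J} states that $\|L^{(k)}\|_{L^p}\leq(p-1)^k\|L^{(k)}\|_{L^2}$ for $p\geq2$. Take $p=(8e)^{-1}\sqrt{d/(700k)}$, which is at least $2$. By Markov's inequality,
\begin{equation}\label{eq:lowchaos}
\PP(|L^{(k)}|>8^{-k})\leq e^{-kp}\leq e^{-\sqrt d/600}.
\end{equation}
For $k>c_0d$, we use \eqref{eq:highmoment} instead:
\[
\EE(L^{(k)})^2\leq2d^{3/2}(1+\eta)^m\,\frac{m\beta^{2k}}{m+k}\prod_{j=k+1}^{2k}\frac j{m+j}.
\]
The product is at most $(1+m/(2k))^{-k}$. This function decreases in $k$ and is at most $e^{-c_0d}$ at $k=c_0d$. Since $\sum_{k\ge1}\beta^{2k}/k=-\log(1-\beta^2)\leq8d$, we obtain
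\begin{equation}\label{eq:highchaos}
\EE\Big(\sum_{k>c_0d}L^{(k)}\Big)^2\leq8d^{7/2}\exp(d^{3/4}-c_0d).
\end{equation}
Take a union bound in \eqref{eq:lowchaos} and apply Chebyshev's inequality at level $1/4$ to \eqref{eq:highchaos}. As $1/7+1/4<1/2$, this gives
\begin{equation}\label{eq:Lsmall}
\PP(L<1/2)\leq Ce^{-c\sqrt d}.
\end{equation}

\medskip\noindent\emph{Step 3: an exact zero under $\QQ_u$.}
Fix $u\in\mathcal U$. For $z$ in the $n$-dimensional space $u^\perp$, write
\[
\big((u+z)^\top\X_r(u+z)\big)_{r\leq n}=b+Jz+H(z),
\]
where $b_r=u^\top\X_ru$ and $(Jz)_r=2u^\top\X_rz$. The remainder satisfies $|H(z)|\leq h|z|^2$ with $h^2=\sum_r\|\X_r\|_F^2$.

Put $x=\Psi^{1/2}u$, $y=\Sigma^{1/2}u$, $x'=\Psi^{1/2}z$ and $y'=\Sigma^{1/2}z$. Under $\PP$, the pair $(b_r,(Jz)_r)$ has the law of $(x^\top\mathfrak Gy,\ x^\top\mathfrak Gy'+x'^\top\mathfrak Gy)$. Projecting $x'$ onto $x^\perp$ and $y'$ onto $y^\perp$, and using \eqref{eq:kappa}, we find
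\[
\mathrm{Var}\{(Jz)_r\mid b_r\}=(1+a_u)z^\top M_-z+(1-a_u)z^\top M_+z\geq z^\top Mz\geq d^{-3}|z|^2.
\]
This conditional variance is the same under $\QQ_u$. Thus, under $\QQ_u$, the rows of $J$ are independent Gaussian vectors with covariance at least $d^{-3}I_n$. The smallest singular value $s_{\min}(J)$ is at least $n^{-1/2}$ times the least distance from a row to the span of the others. Conditioning on the other rows gives $\QQ_u\{s_{\min}(J)\leq t\}\leq d^3t$ for $t>0$.

Moreover, $\EE_{\QQ_u}|b|^2\leq de^{-8d}$. The eigenvalues $1-D_{ii}D_{jj}$ of $K_{\Psi,\Sigma}$ are at most $2$, so $\EE_{\QQ_u}h^2\leq2nq_d\leq d^3$. Take $t=e^{-d}$. Outside an event of $\QQ_u$-probability at most $Cd^3e^{-d}$,
\[
s_{\min}(J)\geq t,\qquad h\leq1/t,\qquad |b|\leq t^3/8.
\]
The map $z\mapsto-J^{-1}\{b+H(z)\}$ then sends the closed ball of radius $t^2/2$ into itself. Brouwer's theorem provides a fixed point $z$, and $u+z\neq0$ is a common zero of the forms. Hence $\QQ_u(\delta>0)\leq Cd^3e^{-d}$. Together with \eqref{eq:Lsmall}, this gives
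\[
\PP(\delta>0)\leq\PP(L<1/2)+2\int\QQ_u(\delta>0)\,\pi(\rd u)\leq Ce^{-c\sqrt d}.
\]
All constants are independent of $D$, which proves \eqref{eq:transition}. \qed

\subsection{Proof of Theorem~\ref{thm:CN}}

Put $A=\Psi^{-1}$ and $A'=\Sigma^{-1}$. The objective \eqref{eq:F} becomes
\[
F=\frac1n\sum_r\tr(AX_rA'X_r)-\log\det K_{A,A'}.
\]

\medskip\noindent\emph{Step 1: proof of (b).}
Suppose that $1\le\nu<d$ and that a basis $b_1,\dots,b_d$ satisfies
\begin{equation}\label{eq:star}
S(b_1,b_j)=0\qquad\text{for all }j>\nu.
\end{equation}
For $t\geq1$, take
\[
A=t\,b_1b_1^\top+\sum_{i>1}b_ib_i^\top,\qquad A'=t^{-1}\sum_{j\leq\nu}b_jb_j^\top+\sum_{j>\nu}b_jb_j^\top.
\]
These matrices commute if the basis is orthonormal. By \eqref{eq:star}, the trace term of $F$ stays bounded as $t\to\infty$. By \eqref{eq:congruence}, the determinant is a constant times a product indexed by the pairs $i\leq j$. The $d-\nu$ factors with $i=1$ and $j>\nu$ have order $t$. The $q_{\nu-1}$ factors with $2\leq i\leq j\leq\nu$ equal $1/t$, and all others have order one. The determinant therefore has order $t^{d-q_\nu}$, and $F\to-\infty$ if $q_\nu<d$.

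For $\Pcom$, let $b_1$ be a unit eigenvector of $X_1$. The vectors $b_1,X_1b_1,\dots,X_nb_1$ span a space of dimension at most $n$. An orthonormal basis satisfying \eqref{eq:star} with $\nu=n$ thus exists for every sample.

This also settles $\Pall$ when $q_n<d$, so suppose that $q_{n-1}<d\leq q_n$. Assume that $\sum_r\lambda_rX_ru=0$ for some unit vectors $\lambda$ and $u$. Then $W=\operatorname{span}\{X_ru:r\le n\}$ has dimension at most $n-1$. Almost surely, every such $u$ lies outside $W^\perp$. Indeed, the equations $\sum_r\lambda_rX_ru=0$ and $S(u,u)=0$ together have codimension $d+n-1$, while $(u,\lambda)$ has $d+n-2$ parameters. Take $b_1=u$, choose independent vectors $b_n,\dots,b_d$ in $W^\perp$, and complete them to a basis. This gives \eqref{eq:star} with $\nu=n-1$.

It remains to find a singular linear combination. One exists if $X_1$ is positive definite, which has positive probability. One also exists whenever $d$ is odd, since the determinant is then an odd function of $\lambda$. In general, a real linear space of $d\times d$ matrices whose nonzero members are invertible has dimension at most the Radon--Hurwitz number of $d$ \cite{ALP}. This number is at most $2k+2$ when $d/2^k$ is an odd integer. For $d>128$ we have $q_{2k+2}<d$: use $q_{14}=105$ for $k\leq6$, $q_{16}=136<384$ for $k=7$, and $q_{2k+2}<2^k$ for $k\geq8$. Since $d\leq q_n$, it follows that $n>2k+2$, so a singular combination exists. This proves (b).

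\medskip\noindent\emph{Step 2: a determinant bound.}
Write spectral decompositions $A=\sum_i\alpha_iu_iu_i^\top$ and $A'=\sum_j\alpha'_jv_jv_j^\top$ as follows. For $\Pcom$, take $u_i=v_i$ and make $\alpha_i/\alpha'_i$ nonincreasing. For $\Pall$, make $\alpha_i$ nonincreasing and $\alpha'_j$ nondecreasing. In both cases, we claim that
\begin{equation}\label{eq:det}
\det K_{A,A'}\leq\prod_i\alpha_i^{p_i}\prod_j(\alpha'_j)^{p'_j},\qquad p_i=d+1-i,\quad p'_j=j.
\end{equation}
For $\Pcom$, this follows from $(\alpha_i\alpha'_j+\alpha_j\alpha'_i)/2\leq\alpha_i\alpha'_j$ for $i\leq j$.

For $\Pall$, note that $K_{A,A'}$ is the compression to $\Sym$ of the operator $U\mapsto AUA'$ on $\R^{d\times d}$. By the Cauchy--Binet formula, its determinant is a convex combination of products $\prod_{(i,j)\in E}\alpha_i\alpha'_j$. Here $E$ ranges over the sets for which the functionals $U\mapsto u_i^\top Uv_j$, $(i,j)\in E$, form a basis of the dual of $\Sym$. The functionals with $i\leq k$ depend only on $k$ rows of a symmetric matrix in the basis $(u_i)$. Hence $E$ has at most $p_1+\dots+p_k$ elements with $i\leq k$, with equality for $k=d$. Summation by parts gives $\prod_{(i,j)\in E}\alpha_i\leq\prod_i\alpha_i^{p_i}$. The same argument for the last $k$ values of $j$ proves \eqref{eq:det}.

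With $x_i=\log\alpha_i$ and $y_j=\log\alpha'_j$, we conclude that
\begin{equation}\label{eq:scaling}
F\geq\sum_{i,j}S(u_i,v_j)e^{x_i+y_j}-\sum_ip_ix_i-\sum_jp'_jy_j.
\end{equation}
The right side is the classical functional for scaling a matrix to prescribed marginals \cite{RS}; an operator version is studied in \cite{Fr}. Its behavior is governed by the \emph{zero blocks}, meaning the pairs of nonempty index sets $I,J$ such that $S(u_i,v_j)=0$ on $I\times J$. We write $p(I)=\sum_{i\in I}p_i$, and likewise for $p'$. Both vectors have total mass $q_d$.

\medskip\noindent\emph{Step 3: the zero blocks of a generic sample.}
Assume that $q_\nu\geq d\geq7$, so that $\nu\geq4$. We show that almost surely, for all admissible bases and all their zero blocks,
\begin{equation}\label{eq:hall}
p(I)+p'(J)\leq q_d,\qquad\text{with strict inequality if }q_\nu>d.
\end{equation}
To each zero block we will attach integers $N\geq1$ and $k\geq0$ such that
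\begin{equation}\label{eq:counts}
p(I)+p'(J)\leq q_d+N-q_k,\qquad N\geq d-k-1,\qquad(\nu-1)N\leq k(d-k).
\end{equation}
In addition, if the last inequality is an equality, then $N=ab$ and $d-k=a+b$ for some positive integers $a,b$.

For $\Pcom$, let $m=|I\cap J|$, $a=|I\setminus J|$, $b=|J\setminus I|$, $k=d-a-b-m$ and $N=ab+m(a+b)+q_m$. Since $p_i+p'_i=d+1$,
\[
p(I)+p'(J)\leq(a+b+m)(d+1)-q_a-q_b=q_d+N-q_k.
\]
If $m=0$, then $a,b\geq1$ and $N=ab\geq a+b-1$. If $m\geq1$, then $N\geq a+b+m$. The block imposes $N$ independent conditions on each observation. These conditions depend only on an orthogonal decomposition of $\R^d$ with dimensions $a,b,m,k$, and such decompositions form a manifold of dimension $N-q_m+k(d-k)$. A dimension count gives $(n-1)N\leq k(d-k)-q_m$. This proves \eqref{eq:counts} and the assertion about equality.

For $\Pall$, let $a=|I|$, $b=|J|$, $N=ab$ and $k=d-a-b$, and suppose first that $k\geq0$. Then $N\geq a+b-1$ and
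\[
p(I)+p'(J)\leq2q_d-q_{d-a}-q_{d-b}=q_d+N-q_k.
\]
Let $m$ be the dimension of the intersection of $\operatorname{span}\{u_i:i\in I\}$ and $\operatorname{span}\{v_j:j\in J\}$. The block imposes $ab-\binom m2$ independent conditions on each observation. Pairs of subspaces of this type form a manifold of dimension
\[
m(d-m)+(a-m)(d-a)+(b-m)(d-b)=2ab+k(a+b)-m(k+m).
\]
A dimension count therefore gives $(n-2)\{ab-\binom m2\}\leq k(a+b-m)-m$. Because $m\leq\min(a,b)$, we have
\[
\frac{a+b-m}{ab-\binom m2}\leq\frac{a+b}{ab},
\]
and hence $(n-2)ab\leq k(a+b)$. This is the last inequality in \eqref{eq:counts}. It excludes $k=0$. It also excludes $k<0$, since such a block would contain a zero block with $k=0$.

We now deduce \eqref{eq:hall} from \eqref{eq:counts}.
\begin{itemize}
\item If $k\leq\nu-2$, then $(\nu-1-k)N\leq k$. This is impossible for $k\leq1$, because $\nu\ge4$. For $k\geq2$ it gives $N\leq k<q_k$.
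\item If $k\geq\nu$, then $N\leq k(q_\nu-\nu)/(\nu-1)=k\nu/2<q_k$.
\item If $k=\nu-1$, then $N=d-k-1$ or $N=d-k$. In the first case, $N-q_k=d-q_\nu$. In the second case, equality holds in the last part of \eqref{eq:counts}. Then $ab=a+b$, so $N=4<6\leq q_k$.
\end{itemize}

\medskip\noindent\emph{Step 4: proof of (a).}
Fix a sample satisfying \eqref{eq:hall}. The admissible orthonormal bases form a compact set. Hence there is $\varepsilon>0$ such that, for all these bases, every nonempty block $I\times J$ violating \eqref{eq:hall} contains an entry $S(u_i,v_j)\geq\varepsilon$. By the max-flow min-cut theorem, there is a nonnegative matrix $(w_{ij})$ with row sums $p$ and column sums $p'$ that is supported on $E=\{(i,j):S(u_i,v_j)\geq\varepsilon\}$. Since $0\leq w_{ij}\leq q_d$, inequality \eqref{eq:scaling} gives
\[
F\geq\sum_{(i,j)\in E}\{\varepsilon e^{x_i+y_j}-w_{ij}(x_i+y_j)\}\geq-C_X,
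\]
where $C_X<\infty$ depends only on the sample. The likelihood is thus bounded.

If $q_\nu>d$, the inequality in \eqref{eq:hall} has slack at least one. It remains valid, with the new total mass, if we add $1/2$ to both $p_i$ and $p'_j$ or subtract $1/2$ from both. Repeating the argument with these marginals gives
\[
F\geq\tfrac12\max_{i,j}|x_i+y_j|-C'_X.
\]
Rescale $(A,A')$ so that $x_1=0$. Along a minimizing sequence, all eigenvalues of both matrices then stay in a compact subset of $(0,\infty)$. A convergent subsequence yields an MLE. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}}

For $n\geq d$, put $\ell=n-d+1$.

\medskip\noindent\emph{Step 1: the lower bounds.}
Let $\PP$ be the law of the sample when $\Psi=\Sigma=I_d$, so that $\theta=1$. Let $\QQ^\beta$ be the mixture, over uniform $u\in\Sph$, of the sample laws with scales \eqref{eq:spike}. Every component has $\theta=(1-\beta)^{-1/2}$. Integrating the triangle inequality against the common part of the two laws, as in Le Cam's method, gives
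\begin{equation}\label{eq:lecam}
\mathcal R_{n,d}\geq\tfrac14\{1-d_{\mathrm{TV}}(\PP,\QQ^\beta)\}\log\frac1{1-\beta}.
\end{equation}

Suppose that $n\leq d-1$. Define $\QQ^1$ by drawing $u$ uniformly and then drawing $n$ independent standard Gaussian elements of the hyperplane $\{X\in\Sym:u^\top Xu=0\}$. The joint law has a smooth density on the manifold $\{(u,X_1,\dots,X_n):u^\top X_ru=0\text{ for all }r\}$. The projection onto the data is a submersion wherever the vectors $X_ru\in u^\perp$ are linearly independent. This holds almost surely because $n\leq d-1$. Preimages of null sets under a submersion are null, so $\QQ^1\ll\PP$ and $d_{\mathrm{TV}}(\PP,\QQ^1)<1$.

Now apply to each observation the Ornstein--Uhlenbeck kernel $X\mapsto\sqrt\beta X+\sqrt{1-\beta}\,\mathfrak Z$ of \cite{GO}, with an independent $\mathfrak Z\sim\SN(I_d,I_d)$. This preserves $\PP$ and sends $\QQ^1$ to $\QQ^\beta$. Hence $d_{\mathrm{TV}}(\PP,\QQ^\beta)\leq d_{\mathrm{TV}}(\PP,\QQ^1)$. Letting $\beta\uparrow1$ in \eqref{eq:lecam} proves that $\mathcal R_{n,d}=\infty$.

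Suppose next that $n\geq d$. Choose $\beta$ so that $-\log(1-\beta^2)=\Lambda$, where $\Lambda=d/(2\ell+2)$, and let $L=\rd\QQ^\beta/\rd\PP$. Formula \eqref{eq:hermite} with $D=0$ gives
\[
\EE L^2\leq\sqrt d\int_{-1}^1(1-r^2)^{(d-3)/2}(1-\beta^2r^4)^{-n/2}\,\rd r.
\]
Split $n=(d-2)+(\ell+1)$. For the first part, use $1-\beta^2r^4\geq1-r^4$. For the second, convexity gives $-\log(1-\beta^2r^4)\leq\Lambda r^4\leq\Lambda r^2$. Since $1+r^2\geq2^{r^2}$ on $[-1,1]$,
\[
\EE L^2\leq\sqrt d\int_{-1}^1\frac{(1+r^2)^{-(d-2)/2}e^{dr^2/4}}{\sqrt{1-r^2}}\,\rd r
\leq2\sqrt d\int_{-1}^1\frac{e^{-dr^2/12}}{\sqrt{1-r^2}}\,\rd r\leq C.
\]
By the Paley--Zygmund inequality, $1-d_{\mathrm{TV}}(\PP,\QQ^\beta)=\EE\min(1,L)\geq c$. Convexity also gives $\Lambda\leq-\beta\log(1-\beta)$, which implies $-\log(1-\beta)\geq\max(\Lambda,\sqrt\Lambda)$. Finally, $\Lambda\geq d/(4\ell)$ and $nd/\ell^2\leq(d/\ell)^2+d/\ell$. The lower bound in \eqref{eq:minimax} now follows from \eqref{eq:lecam}.

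\medskip\noindent\emph{Step 2: reduction of the upper bound.}
Work in a common orthonormal eigenbasis of the scales, ordered so that $T=\frac12\log(\Psi\Sigma^{-1})=\diag(t_i)$ has $t_1\leq\dots\leq t_d$. The pairs $(\Psi^{1/2}u,\Sigma^{1/2}u)$, with both vectors normalized, make up the set
\[
\Gamma=\{(x,y)\in\Sph\times\Sph:x=e^{-\tau}e^Ty\text{ for some }\tau\in[t_1,t_d]\}.
\]
Represent $\X_r$ as the symmetric part of $\Psi^{1/2}\mathfrak G_r\Sigma^{1/2}$, and put
\[
g(x,y)=(x^\top\mathfrak G_ry)_{r\leq n},\qquad\mu=n^{-1/2}\min_{\Gamma}|g|.
\]
For unit $u$, we have $|\Psi^{1/2}u|\,|\Sigma^{1/2}u|\geq u^\top(\Psi\Sigma)^{1/2}u\geq1/\theta$, with equality at a suitable common eigenvector. Consequently,
\[
\mu\leq\theta\sqrt\delta\leq\chi_n/\sqrt n
\]
for a chi variable $\chi_n$ with $n$ degrees of freedom. As $\EE\log_+(\chi_n/\sqrt n)\leq n^{-1/2}$, it suffices to prove that
\begin{equation}\label{eq:goal}
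\EE\log_+(1/\mu)\leq C\sqrt{nd}/\ell.
\end{equation}

\medskip\noindent\emph{Step 3: a covering bound independent of the scales.}
We claim that, for $0<\varepsilon\leq1$, the set $\Gamma$ contains an $\varepsilon$-net for the metric $|x-x'|+|y-y'|$ with at most $C^d\varepsilon^{1-d}$ points. We split $\Gamma$ into at most $2d$ pieces according to the value of $\tau$.

First consider the piece on which $|\tau-t_i|\leq1$. Put $R=(I_d+e^{-t_i}e^T)^{-1}$, and let $z$ be the normalization of $y+e^{\tau-t_i}x$. Then $y$ and $x$ are the normalizations of $Rz$ and $(I_d-R)z$, respectively. Both matrices are contractions, and both vectors have norm at least $1/(e+e^2)$. This piece is therefore a $C$-Lipschitz image of a subset of $\Sph$.

Next consider the piece on which $t_i+1\leq\tau\leq t_{i+1}-1$. Write $x=(x_-,x_+)$ and $y=(y_-,y_+)$, splitting after coordinate $i$. There are fixed diagonal contractions $R_\pm$ such that
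\[
x_-=e^{t_i-\tau}R_-y_-,\qquad y_+=e^{\tau-t_{i+1}}R_+x_+.
\]
In particular, $|x_+|,|y_-|\in[1/2,1]$. Define
\[
\zeta_-=\frac{y_-}{|y_-|},\qquad\zeta_+=\frac{x_+}{|x_+|},\qquad
a=e^{t_i-\tau}\frac{|y_-|}{|x_+|},\qquad b=e^{\tau-t_{i+1}}\frac{|x_+|}{|y_-|}.
\]
Then $x$ and $y$ are the normalizations of $(aR_-\zeta_-,\zeta_+)$ and $(\zeta_-,bR_+\zeta_+)$. The point $(a,b)$ lies on the arc $\{ab=e^{t_i-t_{i+1}}\}\cap[0,1]^2$, whose length is at most $2$. This piece is therefore a $C$-Lipschitz image of a subset of the product of that arc with $\mathbb S^{i-1}\times\mathbb S^{d-i-1}$.

The sphere $\mathbb S^{k-1}$ has an $\varepsilon$-net of size at most $C^k\varepsilon^{1-k}$. Each piece thus has covering number at most $C^d\varepsilon^{1-d}$, and the claim follows.

\medskip\noindent\emph{Step 4: proof of \eqref{eq:goal}.}
Gordon's inequalities \cite{G} concern a standard Gaussian matrix $G$ with $n$ rows and a compact set of unit vectors $z$ with Gaussian width $w$. They state that $\EE\min_z|Gz|\geq\EE\chi_n-w$ and $\EE\max_z|Gz|\leq\EE\chi_n+w$. Apply them to $\{xy^\top:x,y\in\Sph\}$, whose width is $\EE\|\mathfrak G\|_2\leq2\sqrt d$. Both extrema are $1$-Lipschitz functions of $G$, and $\sqrt n-1\leq\EE\chi_n\leq\sqrt n$. Since $n\geq d$, the Gaussian Poincar\'e and concentration inequalities give
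\begin{equation}\label{eq:gordon}
\EE(1-\mu)_+^2\leq\frac{16d}{n},\qquad
\PP\Big\{\max_{\Sph\times\Sph}|g|>(3+\sqrt s)\sqrt n\Big\}\leq e^{-ns/2},\quad s>0.
\end{equation}

Set $\varepsilon=e^{-sn/\ell}$ and take an $\varepsilon/(3+\sqrt s)$-net of $\Gamma$. If $\mu\leq\varepsilon$ and the event in \eqref{eq:gordon} does not occur, bilinearity gives $|g|\leq2\varepsilon\sqrt n$ at some net point. At each fixed point, $g$ is standard Gaussian in $\R^n$, so this has probability at most $(C\varepsilon)^n$. By Step~3,
\[
\PP\{\log(1/\mu)\geq sn/\ell\}\leq e^{-ns/2}+\{C(3+\sqrt s)e^{-s}\}^n.
\]
The right side is at most $2e^{-s/2}$ once $s$ exceeds a universal constant. Hence $\|\log_+(1/\mu)\|_{L^2}\leq Cn/\ell$. Considering $\mu\geq1/2$ and $\mu<1/2$ separately shows that
\[
\log_+(1/\mu)\leq2(1-\mu)_+\{1+\log_+(1/\mu)\}.
\]
By the Cauchy--Schwarz inequality and \eqref{eq:gordon}, the expectation is at most $C\sqrt{d/n}\,(n/\ell)$. This is \eqref{eq:goal}. \qed

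\begin{thebibliography}{99}

\bibitem{ALP} J.~F. Adams, P.~D. Lax and R.~S. Phillips. On matrices whose real linear combinations are nonsingular. \emph{Proc. Amer. Math. Soc.} 16 (1965), 318--322.

\bibitem{AKRS} C. Am\'endola, K. Kohn, P. Reichenbach and A. Seigal. Invariant theory and scaling algorithms for maximum likelihood estimation. \emph{SIAM J. Appl. Algebra Geom.} 5 (2021), 304--337.

\bibitem{BKW} A.~S. Bandeira, D. Kunisky and A.~S. Wein. Computational hardness of certifying bounds on constrained PCA problems. In \emph{Innovations in Theoretical Computer Science (ITCS)}, 2020.

\bibitem{DM} H. Derksen and V. Makam. Maximum likelihood estimation for matrix normal models via quiver representations. \emph{SIAM J. Appl. Algebra Geom.} 5 (2021), 338--365.

\bibitem{DKH} M. Drton, S. Kuriki and P. Hoff. Existence and uniqueness of the Kronecker covariance MLE. \emph{Ann. Statist.} 49 (2021), 2721--2754.

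\bibitem{Fr} C. Franks. Operator scaling with specified marginals. In \emph{ACM Symposium on Theory of Computing (STOC)}, 2018.

\bibitem{FORW} C. Franks, R. Oliveira, A. Ramachandran and M. Walter. Near optimal sample complexity for matrix and tensor normal models via geodesic convexity. arXiv:2110.07583.

\bibitem{GO} R.~E. Gaunt and F. Ouimet. Stein's method for the symmetric matrix normal distribution with an application to the approximation of the Wishart law. arXiv:2606.28678, 2026.

\bibitem{G} Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\R^n$. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1317, Springer, 1988, 84--106.

\bibitem{GN} A.~K. Gupta and D.~K. Nagar. \emph{Matrix Variate Distributions}. Chapman \& Hall/CRC, 2000.

\bibitem{HC} H. He and G. Cheng. Tensor-normal maximum likelihood estimation at the operator-norm sample threshold. arXiv:2608.10488, 2026.

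\bibitem{J} S. Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.

\bibitem{PWBM} A. Perry, A.~S. Wein, A.~S. Bandeira and A. Moitra. Optimality and sub-optimality of PCA I: Spiked random matrix models. \emph{Ann. Statist.} 46 (2018), 2416--2451.

\bibitem{RS} U.~G. Rothblum and H. Schneider. Scalings of matrices which have prespecified row sums and column sums via optimization. \emph{Linear Algebra Appl.} 114/115 (1989), 737--764.

\bibitem{ST} I. Soloveychik and D. Trushin. Gaussian and robust Kronecker product covariance estimation: Existence and uniqueness. \emph{J. Multivariate Anal.} 149 (2016), 92--113.

\bibitem{S} E. Subag. Concentration for the zero set of large random polynomial systems. arXiv:2303.11924.

\bibitem{WCWD} M. Wolff, G.~S. Chiu, A.~H. Westveld and A. Dobra. Bayesian Gaussian mixture modeling for symmetric matrix-variate data. arXiv:2608.06658, 2026.

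\bibitem{W} M. Wschebor. On the Kostlan--Shub--Smale model for random polynomial systems. Variance of the number of roots. \emph{J. Complexity} 21 (2005), 773--789.

\end{thebibliography}

\end{document}
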